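\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\mt}{\widetilde{m}}

\begin{document}

\title{On the best frequentist coverage of highest posterior density sets for a constrained mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the coverage $1-3\alpha/2$ of highest posterior density (HPD) sets for a constrained mean can be improved by changing the prior. The mean is either zero or larger than $\lambda>0$ in absolute value, and the noise density $g$ is positive, symmetric, strictly unimodal and log-concave. The prior consists of a spike at zero and an arbitrary measurable slab, and does not depend on $\alpha$. If $1/|\log g|$ is integrable at infinity, as for Gaussian noise, every such prior has worst-case coverage at most $1-(3/2-o(1))\alpha$ along a sequence $\alpha\to0$. The uniform slab attains the constant $3/2$ unless the spike exceeds an explicit threshold. If the integral diverges, as for Laplace noise, there is a prior with coverage $1-o(\alpha)$ uniformly. The lower bound also holds for a non-negative mean.
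\end{abstract}

\section{Introduction}

In a location model with symmetric unimodal noise, the HPD sets of the uniform prior are exact confidence sets at all levels. A constraint on the parameter destroys this property. The loss of coverage is well understood if the uniform prior is simply truncated to the constraint. It is not clear, however, whether the loss should be blamed on the constraint or on this particular prior.

Suppose that we observe
\[
X=\theta+\varepsilon,
\]
where $\varepsilon$ has a known symmetric density $g$ with c.d.f.\ $G$. We consider possibly improper priors
\begin{align}
\Pi(d\theta)=\kappa\,\delta_0(d\theta)+\gamma(\theta)\one(\theta\in S)\,d\theta
\label{eq.prior}
\end{align}
in two models. In the \emph{gap model}, $S=\{\theta:|\theta|>\lambda\}$ for a fixed $\lambda>0$, and $\kappa\geq0$. In the \emph{one-sided model}, $S=[0,\infty)$ and $\kappa=0$. Let $C_\alpha(\theta)$ be the frequentist coverage of the $(1-\alpha)$-HPD set. We measure the performance of a prior by its \emph{non-coverage constant}
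\[
K(\Pi):=\limsup_{\alpha\downarrow0}\ \sup_{\theta\in S}\ \frac{1-C_\alpha(\theta)}{\alpha}.
\]

The gap model is due to Duisters and Schmidt-Hieber \cite{DSH}. They study the \emph{$\theta$-min prior}, given by $\gamma\equiv1$ and $\kappa=(1-w)/w$ for a slab weight $w\in(0,1]$. Under a tail condition, a restriction on the spike, and for $G(-\lambda)\leq\alpha$, they show that the smallest coverage over a certain range of parameters is $1-3\alpha/2+o(\alpha)$. They leave open what happens for other slabs.

We determine the best constant that any slab can achieve. For positive, symmetric, strictly unimodal and log-concave $g$, and for every $\lambda>0$, we prove that in the gap model
\begin{align}
\min_\Pi K(\Pi)=
\begin{cases}
3/2 & \text{if } \int^\infty dx/|\log g(x)|<\infty,\\
0 & \text{otherwise.}
\end{cases}
\label{eq.dichotomy}
\end{align}
The minimum is over all priors \eqref{eq.prior} with a proper posterior. No continuity, symmetry or growth condition is placed on $\gamma$. The first case contains Gaussian noise, for which the constant $3/2$ therefore cannot be improved. The second case contains Laplace noise. For noise with lighter than exponential tails, we also compute the constant of every $\theta$-min prior. This takes all $|\theta|>\lambda$ into account and shows that the drop to $1-3\alpha/2$ occurs for arbitrarily small fixed gaps.

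Earlier work mostly concerns the one-sided model. The coverage bound $(1-\alpha)/(1+\alpha)$ was obtained in \cite{RW,ZW,MS06}. Marchand, Strawderman, Bosa and Lmoudden \cite{MSBL} found the constant $3/2$: for symmetric log-concave noise, the minimal coverage lies between $1-3\alpha/2$ and $1-3\alpha/2+\alpha^2/(1+\alpha)$. Other credible intervals are treated in \cite{MS13,GMS}. All of these articles keep the truncated invariant prior fixed. Under the integral condition in \eqref{eq.dichotomy}, we show that the constant of \cite{MSBL} is minimax over all priors with a density.

Optimizing over the prior is the subject of the literature on matching priors. For a single given $\alpha$, M\"uller and Norets \cite{MN} show under mild conditions that, on a finite parameter space, some prior turns the HPD set into a confidence set. Duanmu, Roy and Smith \cite{DRS} extend this to compact spaces, for slightly perturbed credible sets. These priors depend on $\alpha$. Our result concerns one prior used at all levels, and gives the exact factor by which matching must then fail.

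The analyses in \cite{DSH,MSBL} rest on formulae for the endpoints of the HPD set. For a general slab, the set can have infinitely many components and no such formulae exist. We first use a differential inequality to show that a finite constant forces the slab to be comparable to the uniform one. The sharp constant then follows from a rearrangement argument.

Section \ref{sec.hpd} defines the HPD sets. Section \ref{sec.cov} contains the lower bound and priors that attain it. Section \ref{sec.tail} shows that the integral condition is necessary. The proofs are collected in Section \ref{sec.proofs}.

\section{HPD credible sets for general slabs}\label{sec.hpd}

Throughout, the noise density belongs to
\[
\mathcal L:=\big\{\text{densities } g=e^{-V}:\ V:\R\to\R \text{ is even, convex and strictly increasing on }[0,\infty)\big\},
\]
and $\Gb:=1-G$. A \emph{prior} is a measure \eqref{eq.prior} with measurable $\gamma:S\to[0,\infty)$ such that
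\[
m(x):=\int g(x-\theta)\,\Pi(d\theta)\in(0,\infty)\qquad\text{for all }x.
\]
We put $\gamma=0$ outside $S$. On $S$, the posterior has density $f_x(\theta):=\gamma(\theta)g(x-\theta)/m(x)$.

The density $f_x$ may be constant on sets of positive measure, so ties have to be broken. This is done by a measurable function $\rho:\R\times S\to[0,1]$ such that, for all $x$, all $\theta\in S$ and all $\alpha\in[0,1]$,
\begin{gather}
\Pi\big(S\cap\{f_x<f_x(\theta)\}\,\big|\,x\big)\leq\rho(x,\theta)\leq\Pi\big(S\cap\{f_x\leq f_x(\theta)\}\,\big|\,x\big),
\label{eq.H1}\\
\Pi\big(S\cap\{\rho(x,\cdot)<\alpha\}\,\big|\,x\big)=\alpha\wedge\Pi(S|x).
\label{eq.H2}
\end{gather}
Without ties, $\rho$ is the usual posterior contour probability. In general, one may for instance order tied points from left to right. Our results hold for every choice of $\rho$.

The $(1-\alpha)$-HPD set is $\{\theta\in S:\rho(x,\theta)\geq\alpha\}$, together with $0$ if $\kappa>0$. Its posterior probability is exactly $1-\alpha$, unless the spike alone has more mass. The coverage at zero is one if $\kappa>0$, and
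\[
1-C_\alpha(\theta)=P_\theta\big(\rho(X,\theta)<\alpha\big),\qquad\theta\in S.
\]

\section{Coverage}\label{sec.cov}

\begin{assump}\label{ass}
The density $g=e^{-V}$ is in $\mathcal L$ and $\int^\infty dx/V(x)<\infty$.
\end{assump}

The assumption holds for $g(x)\propto e^{-|x|^p}$ with $p>1$. If $V(x)$ grows like $x(\log x)^p$, it holds precisely for $p>1$. It implies $V(x)/x\to\infty$.

The first result shows that most slabs do not even give non-coverage of order $\alpha$.

\begin{prop}\label{prop.apriori}
Suppose Assumption \ref{ass} holds. In either model, $K(\Pi)<\infty$ implies
\begin{align}
\inf_{\theta\in S}\gamma(\theta)>0\qquad\text{and}\qquad\sup_{x\in\R}\Pi([x,x+1])<\infty.
\label{eq.B}
\end{align}
\end{prop}

Under Assumption \ref{ass}, the constant is thus infinite for every integrable slab and for every slab that tends to infinity. Condition \eqref{eq.B} still allows slabs that are unbounded and oscillate on all scales. These do not help either.

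\begin{prop}\label{prop.lower}
Let $g\in\mathcal L$ with $V(x)/x\to\infty$. In either model, \eqref{eq.B} implies $K(\Pi)\geq3/2$.
\end{prop}

The idea is the following. Take a large $\theta$ near which the prior is about as small as it gets at infinity, and a level at which the HPD sets have radius about $\theta/2$. Observations near $\theta/2$ have their lower endpoint outside $S$, so they discard all of $\alpha$ near $\theta$. Observations near $3\theta/2$ discard $\alpha/2$ there. By the choice of $\theta$, Bayes' formula turns these posterior probabilities into sampling probabilities that are at least as large. For oscillating slabs the second share need not be $\alpha/2$, and the proof replaces this picture by an inequality for averages of $\log\rho$.

Next we compute the constant of the $\theta$-min prior. Its marginal density is
\[
m(x)=\frac{1-w}{w}\,g(x)+G(x-\lambda)+G(-x-\lambda).
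\]

\begin{prop}\label{prop.min}
Let $g\in\mathcal L$ with $V(x)/x\to\infty$, and let $\lambda>0$ and $w\in(0,1]$. The $\theta$-min prior satisfies
\[
K(\Pi)=\max\Big\{\frac32,\ \frac{1+\sup_xm(x)}2\Big\}.
\]
For standard normal noise, $K(\Pi)=3/2$ if and only if $w\geq1/(1+\sqrt{8\pi}\,G(\lambda))$.
\end{prop}

For standard normal noise, any $w\geq0.29$ therefore gives the constant $3/2$ for all $\lambda$. We can now state the main result.

\begin{thm}\label{thm.main}
Suppose Assumption \ref{ass} holds.
\begin{itemize}
\item[(i)] In either model, $K(\Pi)\geq3/2$ for every prior.
\item[(ii)] In the gap model, equality holds for every $\theta$-min prior with $\sup_xm(x)\leq2$, in particular for $w=1$.
\item[(iii)] In the one-sided model,
\[
\min_\Pi\ \sup_{0<\alpha<1}\ \sup_{\theta\geq0}\ \frac{1-C_\alpha(\theta)}{\alpha}=\frac32,
\]
and the uniform prior attains the minimum.
\end{itemize}
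\end{thm}

\section{Necessity of the tail condition}\label{sec.tail}

In the gap model, Assumption \ref{ass} cannot be weakened within $\mathcal L$. Together with Theorem \ref{thm.main}, the next result gives \eqref{eq.dichotomy}.

\begin{thm}\label{thm.converse}
Let $g\in\mathcal L$ with $\int^\infty dx/V(x)=\infty$. In the gap model, for any $\lambda>0$ and $\kappa\geq0$, there is a symmetric slab with a proper posterior and $K(\Pi)=0$.
\end{thm}

The slab grows so fast that a fixed share of the posterior mass is spread very thinly, far from the observation. The HPD set discards this mass first and keeps the parameter values near $X$. Such sets are very large, and we do not recommend them in practice. For Laplace noise there is a simple example.

\begin{lem}\label{lem.laplace}
Let $g(x)=e^{-|x|}/2$. In the gap model, the slab $\gamma(\theta)=e^{|\theta|}(1+|\theta|)^{-3/2}$ gives $K(\Pi)=0$ for all $\lambda>0$ and $\kappa\geq0$.
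\end{lem}

\section{Discussion}

The lower bound keeps $\lambda$ and the prior fixed as $\alpha\to0$. It does not apply to priors tuned to one level, and it does not say at which levels a given prior fails. It would be interesting to know how wide a range of levels is needed before the constant $3/2$ is nearly forced. The bound is also specific to HPD sets with respect to Lebesgue measure. Finally, for noise with exponential or heavier tails, we have not determined the best constant among priors satisfying \eqref{eq.B}.

\section{Proofs}\label{sec.proofs}

We write $V'$ for the left derivative of $V$ and $|\cdot|$ for Lebesgue measure. The letters $c,C$ denote positive constants that may change from line to line and may depend on $g$, $\lambda$ and the prior. Convexity gives $V(x)-V(0)\leq xV'(x)\leq V(2x)-V(0)$ for $x>0$. For $g\in\mathcal L$, Assumption \ref{ass} is therefore equivalent to
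\begin{align}
\int_1^\infty\frac{dx}{xV'(x)}<\infty,
\label{eq.osgood}
\end{align}
and $V(x)/x\to\infty$ is equivalent to $V'(x)\to\infty$. The Mills ratio
\[
\sigma(r):=\frac{\Gb(r)}{g(r)}=\int_0^\infty\frac{g(r+u)}{g(r)}\,du
\]
is continuous and non-increasing, and $\sigma(r)\leq1/V'(r)$ for $r>0$. The marginal $m$ is continuous by dominated convergence, since $g(x-\theta)\leq C(g(x_1-\theta)+g(x_2-\theta))$ for $x$ in a fixed interval $[x_1,x_2]$.

\subsection{Proofs for Section \ref{sec.cov}}

Since $V'$ may jump, we need to select radii at which the tail of $g$ is nearly exponential. Call $r>0$ \emph{$\eta$-regular} if $|\sigma(u)-\sigma(r)|\leq\eta|u-r|$ for all $u\geq0$. Put
\[
k_r(t):=g(r+t\sigma(r))/g(r).
\]

\begin{lem}\label{lem.reg}
Let $g\in\mathcal L$ with $V'(x)\to\infty$.
\begin{itemize}
\item[(i)] Given $\eta,\ell>0$, the interval $[R,R+\ell]$ contains an $\eta$-regular point for all large $R$.
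\item[(ii)] If $r_n$ is $\eta_n$-regular and $\eta_n\to0$, then $k_{r_n}(t)\to e^{-t}$ locally uniformly on $[0,\infty)$.
\item[(iii)] There is $\eta_0>0$ such that every $\eta_0$-regular $r$ satisfies $k_r(1)\geq1/3$, $k_r(t)\leq2^{1-t}$ for $t\geq0$, and $k_r(-t)\geq(\eta_0t)^8$ for $0\leq t\leq r/\sigma(r)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The Stieltjes measure of $-\sigma$ on $[R/2,\infty)$ has total mass $\sigma(R/2)\to0$. By the Hardy--Littlewood maximal inequality, the required bound holds for all $u\geq R/2$, except for $r\geq R$ in a set of measure at most $C\sigma(R/2)/\eta<\ell$. For $0\leq u<R/2$ it holds once $\sigma(0)\leq\eta R/2$.

(ii), (iii) From $g=\Gb/\sigma$ and $(\log\Gb)'=-1/\sigma$ we get
\[
k_r(t)=\frac1{q(t)}\exp\Big(-\int_0^t\frac{ds}{q(s)}\Big),\qquad q(s):=\frac{\sigma(r+s\sigma(r))}{\sigma(r)}.
\]
Regularity gives $|q(s)-1|\leq\eta|s|$ for $s\geq-r/\sigma(r)$. This proves (ii) and also $k_r(-t)\geq(1+\eta t)^{1/\eta-1}$. Take $\eta_0\leq1/9$ so small that $1/3\leq k_r(1)\leq1/2$. Log-concavity then gives $k_r(t)\leq2^{-t}$ for $t\geq1$.
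\end{proof}

Until the end of the proof of Proposition \ref{prop.lower}, we assume $K(\Pi)<\infty$ and fix any $K>K(\Pi)\vee1$. There is then $\alpha_0\in(0,1/(2K)]$ with
\begin{align}
P_\theta\big(\rho(X,\theta)<\alpha\big)\leq K\alpha\qquad\text{for all }\theta\in S,\ \alpha\leq\alpha_0.
\label{eq.valid}
\end{align}
Constants may depend on $K$ and $\alpha_0$. Define $D$ by $\Gb(D)=1/8$. Then
\begin{align}
P_\theta\big(|X-\theta|\leq D,\ \rho(X,\theta)\geq\alpha_0\big)\geq1/4\qquad\text{for all }\theta\in S.
\label{eq.quarter}
\end{align}
By \eqref{eq.H1}, this forces $\gamma>0$ on $S$.

The next lemma excludes the behavior exploited in Theorem \ref{thm.converse}. It is the only step that needs \eqref{eq.osgood} rather than $V'\to\infty$. The argument is that of Osgood's criterion for blow-up in finite time.

\begin{lem}\label{lem.escape}
Under Assumption \ref{ass}, there is $\delta>0$ such that, whenever $[b-1,b]\subset S$,
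\[
\Pi\big((-\infty,b]\,\big|\,X=b-1-D\big)\geq\delta\qquad\text{and}\qquad\Pi\big([b-1,\infty)\,\big|\,X=b+D\big)\geq\delta.
\]
\end{lem}

\begin{proof}
We prove the first bound; the proof of the second is its mirror image. Let $I=[b-1-D,b+D]$ and $l(x)=|\{\theta\in[b-1,b]:\rho(x,\theta)\geq\alpha_0\}|\leq1$. By \eqref{eq.quarter} and Fubini's theorem, $\int_Il\geq1/(4g(0))$. With $c_1=1/(8g(0)|I|)$, the set $I_0=\{x\in I:l(x)\geq c_1\}$ thus has measure at least $1/(8g(0))$.

Consider the posterior odds
\[
Y(x):=\frac{\Pi((b,\infty)|x)}{\Pi((-\infty,b]|x)}
=\frac{\int_{\theta>b}e^{V(b-x)-V(\theta-x)}\,\Pi(d\theta)}{\int_{\theta\leq b}e^{V(b-x)-V(\theta-x)}\,\Pi(d\theta)}<\infty.
\]
We must bound $Y_0:=Y(b-1-D)$ independently of $b$, so suppose that $Y_0$ is large. By convexity, the integrand in the numerator is non-decreasing in $x$ and the one in the denominator is non-increasing. Hence $Y$ is non-decreasing, and Fatou's lemma gives, for almost all $x$,
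\begin{align}
\frac{Y'(x)}{Y(x)}\geq\int_{\theta>b}\big(V'(\theta-x)-V'(b-x)\big)\,\Pi(d\theta|x).
\label{eq.odds}
\end{align}

Let $x\in I_0$ and write $Y=Y(x)\geq Y_0$. Since $\Pi((-\infty,b]|x)\leq1/Y$, some $\theta\in[b-1,b]$ has both $\rho(x,\theta)\geq\alpha_0$ and $f_x(\theta)\leq1/(c_1Y)$. By \eqref{eq.H1}, the set $S\cap\{f_x\leq1/(c_1Y)\}$ has posterior mass at least $\alpha_0$. At most $1/Y\leq\alpha_0/4$ of this mass lies in $(-\infty,b]$. With $c_2=c_1\alpha_0/8$, at most $\alpha_0/4$ lies in $(b,b+2c_2Y]$. Thus
\[
\Pi\big((b+2c_2Y,\infty)\,\big|\,x\big)\geq\alpha_0/2.
\]
For large $Y_0$ we have $c_2Y\geq D$ and $V'(c_2Y)\geq2V'(D+1)$. So \eqref{eq.odds} yields $Y'\geq\frac{\alpha_0}4YV'(c_2Y)$ almost everywhere on $I_0$. As $Y$ is monotone,
\[
\frac{\alpha_0}{32g(0)}\leq\int_I\frac{Y'(x)\,dx}{Y(x)V'(c_2Y(x))}\leq\int_{Y_0}^\infty\frac{dy}{yV'(c_2y)}.
\]
By \eqref{eq.osgood}, this bounds $Y_0$.
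\end{proof}

Put $\mt=m$ in the gap model and $\mt(x)=m(x\vee0)$ in the one-sided model. Within any fixed distance of $S$, the ratio $m/\mt$ is bounded away from zero and infinity.

\begin{lem}\label{lem.harnack}
Under Assumption \ref{ass}, for all $x,y\in\R$ and $\theta\in S$,
\[
\mt(x)\leq Ce^{C|x-y|}\mt(y),\qquad\Pi([x,x+1])\leq C\mt(x),\qquad\gamma(\theta)\geq c\,\mt(\theta).
\]
\end{lem}

\begin{proof}
Let $x\in S$ with $|x|$ large, and let $u\in[0,1]$. By Lemma \ref{lem.escape} and convexity,
\[
\delta m(x)\leq\int_{\theta\leq x+D+1}g(x-\theta)\,\Pi(d\theta)\leq e^{V'(D+2)}m(x-u).
\]
Likewise $\delta m(x)\leq e^{V'(D+2)}m(x+u)$. Since $m$ is positive and continuous, it follows that $\mt(x)\leq C\mt(y)$ whenever $|x-y|\leq1$. This gives the first claim. The second follows from $m(x)\geq g(1)\Pi([x,x+1])$.

For $x$ within distance $D$ of $S$, these two claims bound the posterior mass outside $[x-R,x+R]$ by $C\sum_{j\geq R}e^{Cj}g(j)$. Fix an integer $R$ that makes this at most $\alpha_0/2$. Given $\theta\in S$, \eqref{eq.quarter} and \eqref{eq.H1} provide $x$ with $|x-\theta|\leq D$ and
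\[
\alpha_0\leq\rho(x,\theta)\leq\alpha_0/2+2Rf_x(\theta).
\]
Hence $\gamma(\theta)\geq cm(x)\geq c\,\mt(\theta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.apriori}]
Let $\omega(T)$ be the ratio of the maximum to the minimum of $\mt$ on $[-T,T]$. By Lemma \ref{lem.harnack}, it suffices to show that $\omega$ is bounded, and we know that $\log\omega(T)\leq C(1+T)$. We will prove
\begin{align}
\omega(T)\leq C\omega(4T)^{1/8}\qquad\text{for all large }T.
\label{eq.boot}
\end{align}
Iterating $j$ times gives $\log\omega(T)\leq C+C8^{-j}(1+4^jT)$, and $j\to\infty$ finishes the proof.

Let $a$ minimize and $b$ maximize $\mt$ on $[-T,T]$, with $a,b\geq0$ in the one-sided model. By Lemma \ref{lem.harnack}, we may assume that $|a-b|$ exceeds a large constant. Choose an $\eta_0$-regular $r\in[|a-b|,|a-b|+1]$ and write $\sigma=\sigma(r)$ and $\omega=\omega(4T)$. Let $W\subset S$ be a unit interval at bounded distance from $a$. By Markov's inequality, $W'=\{\theta\in W:\gamma(\theta)\leq C_1\mt(a)\}$ has measure at least $1/2$ for a suitable constant $C_1$. For $\theta\in W$ and $t\in[0,1]$, put
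\[
x=\theta+\operatorname{sign}(b-a)(r+t\sigma).
\]
Then $|x-b|\leq C$, so $m(x)\geq c\,\mt(b)$. Under $P_\theta$, the variable $t$ has density $\Gb(r)k_r(t)\geq\Gb(r)/3$ on $[0,1]$. By \eqref{eq.valid}, $\rho(x,\theta)\geq\Gb(r)/(6K)$ for a set of $t$ of measure at least $1/2$. Consequently,
\begin{align}
\int_0^1\int_{W'}\rho(x,\theta)m(x)\,d\theta\,dt\geq c\,\Gb(r)\mt(b).
\label{eq.bootlow}
\end{align}

On the other hand, let $y=C_1\mt(a)g(r)$. For $\theta\in W'$, \eqref{eq.H1} gives
\[
\rho(x,\theta)m(x)\leq\int_S\gamma(\theta')g(x-\theta')\,\one\big(\gamma(\theta')g(x-\theta')\leq y\big)\,d\theta'.
\]
Write $\theta'=x\pm(r+u\sigma)$ with $u\geq-r/\sigma$.

If $u\leq0$, then $|\theta'|\leq4T$, so $\gamma(\theta')\geq c\,\mt(a)/\omega$ for $\theta'\in S$. The indicator then requires $k_r(u)\leq C\omega$, and hence $|u|\leq C\omega^{1/8}$ by Lemma \ref{lem.reg} (iii). These $u$ contribute at most $Cy\sigma\omega^{1/8}$.

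If $u>0$, bound the integrand by $y^{7/8}(\gamma(\theta')g(r)k_r(u))^{1/8}$. For fixed $t$ and $u$, Lemma \ref{lem.harnack} gives $\int_W\gamma(\theta')\,d\theta\leq C\omega\,\mt(a)e^{C\sigma u}$. By Jensen's inequality, the contribution to the left side of \eqref{eq.bootlow} is at most
\[
Cy\sigma\omega^{1/8}\int_0^\infty\big(e^{C\sigma u}2^{-u}\big)^{1/8}du\leq Cy\sigma\omega^{1/8},
\]
because $\sigma$ is small. Since $y\sigma=C_1\mt(a)\Gb(r)$, comparison with \eqref{eq.bootlow} proves \eqref{eq.boot}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.lower}]
We estimate the volume of a part of the non-coverage region in two ways, first with $\theta$ fixed and then with $x$ fixed. This exchange is the one behind Pratt's identity \cite{Pratt}.

\medskip
\emph{Step 1: Choice of the region.}
Fix $\ell\in(0,1)$, with $\ell<\lambda/4$ in the gap model. By \eqref{eq.B}, we can multiply the prior by a constant so that $\liminf_{a\to\infty}\Pi([a,a+\ell])=\ell$. Put $c_0=\inf_S\gamma>0$. The function $g_\ell(u)=\min_{[u,u+\ell]}g$ has integral $2\Gb(\ell/2)$, and
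\[
m(x)\geq\frac1\ell\int g_\ell(u)\,\Pi([x+u,x+u+\ell])\,du.
\]
By Fatou's lemma, $m(x)\geq m_0:=2\Gb(\ell)$ for all large $x$. Note that $m_0<1$.

Choose $a_n\to\infty$ with $\Pi([a_n,a_n+\ell])\to\ell$. By Lemma \ref{lem.reg} (i), there are $\eta_n\to0$ and $\eta_n$-regular $r_n$ with
\begin{align}
a_n+2\ell\leq2r_n\leq a_n+3\ell.
\label{eq.rn}
\end{align}
Write $\sigma=\sigma(r_n)\to0$ and fix $L\geq1$. Below, $o(1)$ refers to $n\to\infty$, and constants may depend on $\ell$ but not on $L$ or $n$.

Let $A$ be uniform on $[a_n+\sqrt\sigma,a_n+\ell-\sqrt\sigma]$, and let $v$ be independent of $A$ and uniform on $[0,L^2]$. Then
\begin{align}
\sup_{y\in\R}\E\gamma(A+y)\leq C,\qquad\sup_{|y|\leq L\sigma}\E\gamma(A+y)\leq1+o(1).
\label{eq.means}
\end{align}
Put
\[
R=r_n+v\sigma,\qquad\beta=\sigma g(R),\qquad k(t)=g(R+t\sigma)/g(R).
\]
By Lemma \ref{lem.reg} (ii) and log-concavity, there are $\zeta=\zeta_n\to0$ such that, for large $n$ and all $v$,
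\begin{align}
e^{-t-\zeta}\leq k(t)\leq e^{-t+\zeta}\quad\text{on }[0,L],\qquad\int_L^\infty k(t)\,dt\leq2e^{-L}.
\label{eq.k}
\end{align}
With $\Lambda(y)=\int_0^L\one(y<e^{-u})\,du$, define
\[
J_\pm=\E\int_0^L\Lambda\Big(\frac{\rho(A\pm(R+t\sigma),A)}\beta\Big)\,dt.
\]

\medskip
\emph{Step 2: Upper bound, with $\theta$ fixed.}
Given $A$, $v$ and $u\in[0,L]$, let $l_\pm$ be the measure of the set of $t\in[0,L]$ with $\rho(A\pm(R+t\sigma),A)<\beta e^{-u}$. Under $P_A$, the corresponding observations have probability at least $\beta e^{-\zeta}\int_{L-l_\pm}^Le^{-t}\,dt$. Since $\beta\to0$, \eqref{eq.valid} gives
\[
e^{l_-}+e^{l_+}\leq2+Ke^{\zeta+L-u}.
\]
By the inequality of arithmetic and geometric means, $(e^{l_-}+e^{l_+})^3\geq\frac{27}4e^{2l_-+l_+}$. Take logarithms, integrate over $u$ and use $\int_0^L\log(1+2e^{u-L})\,du\leq2$. This yields
\begin{align}
2J_-+J_+\leq\frac32L^2+L\log\frac{4K^3}{27}+6+o(1).
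\label{eq.Jup}
\end{align}

\medskip
\emph{Step 3: Rearrangement, with $x$ fixed.}
Fix a sign and put
\[
x=A\pm R,\qquad\theta_t=A\mp t\sigma,\qquad\theta_t'=A\pm(2R+t\sigma),\qquad t\geq0.
\]
Thus $\theta_t$ and $\theta_t'$ are the two points at distance $R+t\sigma$ from $x$. By \eqref{eq.rn}, $x\to\infty$ uniformly, so $m(x)\geq m_0$. A shift by at most $L\sigma$ changes the law of $A$ by $o(1)$ in total variation. As $\Lambda$ is bounded,
\[
J_\pm=\E\int_0^L\Lambda(\rho_t/\beta)\,dt+o(1),\qquad\rho_t:=\rho(x,\theta_t).
\]
Let $F(t)=\gamma(\theta_t)k(t)$ and $H(t)=\gamma(\theta_t')k(t)$. After multiplication by $\beta/m(x)$, these are the posterior densities of the two tails in the variable $t$. Define
\begin{gather*}
T(t)=\int_0^LF(s)\one(\rho_s<\rho_t)\,ds,\qquad
\Psi(y)=\int_0^LH(s)\one(H(s)\leq y)\,ds,\\
B=e^{-L}+\int_L^\infty(F+H),\qquad Z(t)=T(t)+\Psi(F(t))+B.
\end{gather*}

By \eqref{eq.H2}, $\rho_t$ is the posterior mass of $S\cap\{\rho(x,\cdot)<\rho_t\}$. By \eqref{eq.H1}, $f_x\leq f_x(\theta_t)$ on this set. If $F(t)<c_0$, the set therefore contains no point within distance $R$ of $x$, and so $\rho_t/\beta+e^{-L}\leq Z(t)/m_0$. In this case we use $\Lambda(y)\geq-\log(y+e^{-L})$. If $F(t)\geq c_0$, we use $\Lambda\geq0$ and $Z\geq T$. In both cases,
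\begin{align}
\Lambda(\rho_t/\beta)\geq\log m_0-\log Z(t)-\frac{F(t)}{c_0}\log^+\frac1{T(t)}.
\label{eq.pointwise}
\end{align}

Let $F^*$ be the non-increasing rearrangement of $F$ on $[0,L]$. By \eqref{eq.H2} and $F>0$, the level sets of $t\mapsto\rho_t$ in $[0,L]$ are null. Hence $\tau(t)=|\{s\in[0,L]:\rho_s>\rho_t\}|$ preserves Lebesgue measure on $[0,L]$. Since $\rho_s>\rho_t$ implies $F(s)\geq F(t)$, we have almost everywhere
\[
F(t)=F^*(\tau(t)),\qquad T(t)=\int_{\tau(t)}^LF^*.
\]
In particular, $\int_0^LF\log^+(1/T)\leq\int_0^1\log(1/y)\,dy=1$. Integrating \eqref{eq.pointwise} and applying Jensen's inequality gives
\begin{align}
J_\pm\geq L\log m_0-\frac1{c_0}-\int_0^L\log\E\Big[\int_t^LF^*+\Psi(F^*(t))+B\Big]\,dt-o(1).
\label{eq.Jlow}
\end{align}

\medskip
\emph{Step 4: Evaluation of the lower bound.}
The function $F_0(t)=\gamma(\theta_t)e^{-t}$ does not depend on $v$, and $F^*\leq e^\zeta F_0^*$. By \eqref{eq.means} and \eqref{eq.k}, $\E B\leq C_2e^{-L}$ for a constant $C_2\geq2$. Put
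\[
Q(t)=\E\int_t^LF_0^*+C_2e^{-L}.
\]
This function is absolutely continuous, with $-Q'=\E F_0^*$. Since $\int_t^LF_0^*\leq\int_t^LF_0$, \eqref{eq.means} gives $Q(t)\leq(1+o(1))e^{-t}+C_2e^{-L}$. Hence
\begin{align}
\int_0^L\log Q\leq-\frac{L^2}2+C_2+o(1),\qquad\log\frac{Q(0)}{Q(L)}\leq L+1.
\label{eq.Q}
\end{align}

For the minus sign, \eqref{eq.rn} shows that $\theta_t'\in[-4\ell,-\ell]$ for $t\leq L$ and large $n$. This interval does not meet $S$, so $\Psi=0$. This is where the constraint enters. From \eqref{eq.Jlow} and \eqref{eq.Q},
\begin{align}
J_-\geq\frac{L^2}2+L\log m_0-C-o(1).
\label{eq.Jminus}
\end{align}

For the plus sign, $\theta_s'=A+2r_n+z\sigma$ with $z=2v+s$. Write $\gamma_z=\gamma(A+2r_n+z\sigma)$ and change variables from $(v,s)$ to $(z,s)$. For every $y>0$,
\[
\E[\Psi(y)|A]\leq\frac{e^\zeta}{2L^2}\int_0^{2L^2+L}\!\!\int_\R\gamma_ze^{-s}\,\one\big(\gamma_ze^{-s}\leq e^\zeta y\big)\,ds\,dz
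=e^{2\zeta}\Big(1+\frac1{2L}\Big)y.
\]
Apply this with $y=e^\zeta F_0^*(t)$, which is a function of $A$. As $\Psi$ is non-decreasing, the expectation in \eqref{eq.Jlow} is at most $e^{3\zeta}(1+\frac1{2L})(Q-Q')(t)$. By Jensen's inequality and \eqref{eq.Q},
\[
\int_0^L\log\Big(1-\frac{Q'}Q\Big)\leq L\log\Big(1+\frac1L\log\frac{Q(0)}{Q(L)}\Big)\leq L\log2+1.
\]
Therefore
\begin{align}
J_+\geq\frac{L^2}2+L\log\frac{m_0}2-C-o(1).
\label{eq.Jplus}
\end{align}

Insert \eqref{eq.Jminus} and \eqref{eq.Jplus} into \eqref{eq.Jup} and let $n\to\infty$. The terms in $L^2$ cancel. Dividing by $L$ and letting $L\to\infty$ gives $m_0^3/2\leq4K^3/27$, that is, $K\geq3m_0/2$. Finally, $m_0\to1$ as $\ell\to0$, and $K>K(\Pi)\vee1$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.min}]
By symmetry, take $\theta>\lambda$. Put $r=|x-\theta|$ and $\overline m=\sup m$. Then
\[
\rho(x,\theta)m(x)=\Gb(r)+\int_{S\cap(-\infty,x-r]}g(x-\theta')\,d\theta'\ \in\ [\Gb(r),2\Gb(r)].
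\]
Since $V'\to\infty$, we have $\Gb(r+u)/\Gb(r)\to0$ as $r\to\infty$, for each $u>0$.

\emph{Upper bound.} Fix $\eta>0$ and $T>\lambda+1$ such that $m\leq1+\eta$ outside $[-T,T]$. Non-coverage requires $\Gb(r)<\alpha\overline m$. For small $\alpha$, we thus only need to consider $r>2T$ with $2\Gb(r)-\Gb(r+1)\geq2\Gb(r)/(1+\eta)$. A bound $\rho\geq\Gb(r)/y$ on one side of $\theta$ limits the non-coverage probability from that side to $y\alpha$.

Suppose $\theta\leq T$. Then $|x|>T$. We can take $y=1+\eta$ for $x>\theta$. For $x<\theta$ we can take $y=(1+\eta)/2$, because $x-r<-\lambda$.

Suppose $\theta>T$. For $x>\theta$ we can take $y=(1+\eta)^2/2$, because $[\theta-1,\theta]\subset S$. For $x<\theta$, either $x>T$ or $x-r<-\lambda$, so we can take $y=(1+\eta)\vee(\overline m/2)$. Adding the two sides and letting $\eta\to0$ gives the upper bound.

\emph{Lower bound.} Proposition \ref{prop.lower} gives $K(\Pi)\geq3/2$. Let $0<y<\overline m$ and choose $x_0$ and $u>0$ with $m>y$ on $[x_0-u,x_0]$. Define $\theta$ by $\Gb(\theta-x_0)=\alpha y/2$, so that $\theta\to\infty$ as $\alpha\to0$. No observation in $[x_0-u,x_0]$ covers $\theta$, and this interval has $P_\theta$-probability $(1-o(1))\alpha y/2$. For $x>\theta$ we have $\rho\leq(2+o(1))\Gb(r)$, which contributes a further $(1-o(1))\alpha/2$. Hence $K(\Pi)\geq(1+y)/2$.

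For standard normal noise, $m(x)\leq2$ is equivalent to
\[
\frac{1-w}w\leq\frac1{g(x)}+\int_{-\lambda}^\lambda e^{-u^2/2}\cosh(ux)\,du.
\]
The right side is smallest at $x=0$, where it equals $\sqrt{8\pi}\,G(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Part (i) follows from Propositions \ref{prop.apriori} and \ref{prop.lower}, and (ii) from Proposition \ref{prop.min}. Corollary 3 of \cite{MSBL} states that, for symmetric, unimodal and log-concave $g$, the HPD set of the uniform prior on $[0,\infty)$ has coverage at least $1-3\alpha/2$ for all $\theta\geq0$ and $\alpha\in(0,1)$. Together with (i), this gives (iii).
\end{proof}

\subsection{Proofs for Section \ref{sec.tail}}

In both proofs we show that
\begin{align}
\rho(x,\theta)\geq c\sqrt{1+r}\;\Gb(r)\qquad\text{for all }x\in\R,\ \theta\in S,\ r=|x-\theta|.
\label{eq.goal}
\end{align}
This implies $K(\Pi)=0$. Indeed, $\rho<\alpha$ forces $r\geq r_\alpha$ for some $r_\alpha\to\infty$, and then $\Gb(r)<\alpha/(c\sqrt{r_\alpha})$. This event has probability $o(\alpha)$, uniformly in $\theta$. We only use the lower bound in \eqref{eq.H1}, so by symmetry we may take $x\geq0$.

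\begin{proof}[Proof of Theorem \ref{thm.converse}]
\emph{Step 1: The slab.}
For large $z$ put $d=z^{1/10}$, and call $z$ \emph{admissible} if $V'(2z)\leq d$. For admissible $z$, the pigeonhole principle gives an interval $[y-d,y+d^4]\subset[z,2z]$ on which $V'$ varies by at most $1/d$. We attach to $z$ the block $B=[y,y+d^4]$ and the slope $h=V'(y+d^4)$. For $\theta\in B$,
\begin{align}
\frac{g(\theta-x)}{g(\theta)}\leq e^{hx}\quad\text{for }x\geq0,\qquad
\frac{g(\theta-x)}{g(\theta)}\geq e^{hx-1}\quad\text{for }0\leq x\leq d.
\label{eq.block}
\end{align}
Below we choose weights $a_i>0$ and admissible $z_i$, with $z_1$ large and $z_{i+1}\geq4z_i$. Write $d_i,y_i,B_i,h_i$ for the attached quantities and put $\mu_i(x)=a_ie^{h_ix}$.

Partition $[0,\infty)$ into consecutive intervals such that the one containing $\theta$ has length at most $1\wedge(\sigma(2\theta)/2)$. Let $\mathcal Z$ be the union of their left halves. Define the symmetric slab by
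\[
\gamma(\theta)=1+\theta+\sum_{i\geq1}\frac{a_i}{d_i}\,\frac{e^{-(\theta-y_i)/d_i}}{g(\theta)}\,\one(\theta\in B_i\setminus\mathcal Z),\qquad\theta>\lambda.
\]
The spike and the term $1+|\theta|$ contribute at most $C(1+x)$ to $m(x)$. The block $B_i$ contributes at most $\mu_i(x)$, and $-B_i$ contributes no more than $B_i$.

\medskip
\emph{Step 2: Choice of the blocks.}
We arrange that $m$ is finite and that, for every large $x$, there are a number $N\geq1+x$ and an index set $I$ with
\begin{align}
m(x)\leq CN,\qquad cN\leq\sum_{i\in I}\mu_i(x)\leq N,\qquad d_i\geq N^2\quad\text{for }i\in I.
\label{eq.N}
\end{align}

Suppose first that $h_\infty=\sup V'<\infty$, so that all large $z$ are admissible. Take $a_i=2^{-i}$, and let $z_i$ grow so fast that $d_{i+1}\geq e^{8h_\infty z_i}$ and $4z_i(h_\infty-h_{i+1})\leq1$. Then $m$ is finite. For $x\in[4z_{j-1},4z_j]$, put $N=2^{-j}e^{h_\infty x}$ and $I=\{j+1\}$. The blocks with $i<j$ lie in $[0,x/2]$, where $g(\theta-x)\leq g(\theta)$, so together they contribute at most $1$. The other blocks contribute at most $2N$. Since $N/(2e)\leq\mu_{j+1}(x)\leq N$, this proves \eqref{eq.N}.

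Now suppose that $V'\to\infty$. Consider the candidates $z=e^{50k}$ for large integers $k$. As \eqref{eq.osgood} fails, $\sum_k1/V'(2e^{50k})=\infty$. A non-admissible candidate contributes less than $e^{-5k}$ to this sum. The reciprocal slopes of the admissible candidates therefore have infinite sum.

Let $z_i$ be the first admissible candidate after $z_{i-1}$ whose slope is at least $i$. Then $h_i\geq i$ and $d_i\geq e^{5i}$. Moreover, $\sum_i1/h_i=\infty$. This is clear if only finitely many admissible candidates are skipped. Otherwise $h_{i-1}<i$ infinitely often, whereas summability of the non-increasing sequence $1/h_i$ would imply $i/h_i\to0$.

Put $x_i=\sum_{l\leq i}1/h_l$ and $a_i=e^{2i-h_ix_i}$, so that
\[
\mu_i(x)=e^{2i+h_i(x-x_i)}.
\]
Since $x_i\to\infty$ and $h_i\geq i$, the sum $N=\sum_i\mu_i(x)$ is finite for every $x$. Let $x\in[x_{j-1},x_j]$. Then $N\geq\mu_j(x)\geq e^{2j-1}\geq1+x$. Also $\mu_i(x)\leq e^{i+j}$ for $i\leq j$ and $\mu_i(x)\leq e^{2i}$ for $i\geq j$. With $I=\{i:e^{5i}\geq N^2\}$, it follows that
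\[
\sum_{i\notin I}\mu_i(x)\leq C\big(N^{2/5}e^j+N^{4/5}\big)\leq CN^{9/10}.
\]
This proves \eqref{eq.N} for large $x$.

In both cases, fix a large $x_*$ such that \eqref{eq.N} holds for $x\geq x_*$. For $0\leq x<x_*$ put $N=1+x_*$. The bound $m(x)\leq CN$ then holds for all $x\geq0$.

\medskip
\emph{Step 3: The case $|\theta|\geq N^2$.}
Here $|\theta|$ is large and $|\theta|/2\leq r\leq2|\theta|$. The function $(1+|\theta'|)g(\theta'-x)$ strictly decreases as $\theta'$ moves from $\theta$ away from the origin. All points $\theta'$ beyond $\theta$ with $|\theta'|\in\mathcal Z$ therefore have smaller posterior density than $\theta$. By the construction of $\mathcal Z$ and the monotonicity of $g$, the integral of $g(\theta'-x)$ over these points is at least $\frac12\Gb(r+\sigma(r)/2)\geq\Gb(r)/4$. Hence
\[
\rho(x,\theta)\geq c|\theta|\Gb(r)/N\geq c\sqrt{|\theta|}\;\Gb(r),
\]
which gives \eqref{eq.goal}.

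\medskip
\emph{Step 4: The case $|\theta|<N^2$.}
Here $r\leq2N^2$ and $\gamma(\theta)g(r)\geq g(r)$. If $x<x_*$, a fixed remote part of $\mathcal Z$ has smaller posterior density than $\theta$, and so $\rho\geq c$.

Let $x\geq x_*$ and $i\in I$. Then $x\leq d_i$ and $r\leq2d_i$. Put
\[
t=\log^+\frac{2\mu_i(x)}{d_ig(r)}.
\]
By \eqref{eq.N} and admissibility, $t\leq C+V(2d_i)\leq C+2d_i^2$. The interval $J=[y_i+d_it,\,y_i+d_i(t+1)]$ thus lies in $B_i$. For $\theta'\in J\setminus\mathcal Z$, \eqref{eq.block} gives
\[
\frac{\mu_i(x)}{d_i}e^{-t-2}\leq\gamma(\theta')g(\theta'-x)\leq(1+2z_i)g(z_i/2)+\frac{g(r)}2<g(r).
\]
The last inequality holds because $z_i=d_i^{10}$ is large and $g(r)\geq g(2d_i)$. So these points have smaller posterior density than $\theta$. As $|J\setminus\mathcal Z|\geq d_i/3$, they contribute at least $c\,(\mu_i(x)\wedge d_ig(r))$ to $m(x)\rho(x,\theta)$. Summing over $i\in I$ and using \eqref{eq.N},
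\[
\rho(x,\theta)\geq c\,\big(1\wedge Ng(r)\big).
\]
This implies \eqref{eq.goal}, since $N\geq c\sqrt{1+r}$, $g(r)\geq\Gb(r)/\sigma(0)$, and $\sqrt{1+r}\,\Gb(r)$ is bounded.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.laplace}]
For $x\geq0$ and $\theta\in S$,
\[
2e^{-x}\gamma(\theta)g(x-\theta)=(1+|\theta|)^{-3/2}e^{-2(x-\theta_+)_+}\geq\big((1+x)(1+r)\big)^{-3/2}e^{-2r}.
\]
The equality shows that $2e^{-x}m(x)\leq C(1+x)^{-1/2}$. Every $\theta'$ with
\[
1+\theta'>(1+\lambda)(1+x)(1+r)e^{4r/3}
\]
lies in $S\cap(x,\infty)$ and has smaller posterior density than $\theta$. Integrating over these points gives $\rho(x,\theta)\geq c(1+r)^{-1/2}e^{-2r/3}$. Since $\Gb(r)=e^{-r}/2$, \eqref{eq.goal} follows.
\end{proof}

\end{document}
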